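# A SHORT CONVERGENCE PROOF FOR AN ISHIKAWA–TSENG SCHEME FOR ASYMPTOTICALLY PSEUDOCONTRACTIVE OPERATORS AND QUASIMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Shen, Chen and Yao proposed a scheme for finding a fixed point of a uniformly Lipschitz asymptotically pseudocontractive operator that also solves a Lipschitz quasimonotone variational inequality in a Hilbert space. We give a short, self-contained proof of its weak convergence. As in their work, some fixed point must solve the dual inequality, and a closedness condition at zero and restrictions on the parameters are imposed. Their finite exceptional set of zeros may now be countable. The limit solves the variational inequality, but an example shows that it need not solve the dual one.*

**Keywords:** quasimonotone variational inequality, asymptotically pseudocontractive operator, Tseng's method, weak convergence.

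## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $f:H\to H$, the variational inequality asks for $z\in C$ with
$$\langle f(z),x-z\rangle\ge 0,\quad \forall x\in C. \tag{1}$$
Its solution set is $Sol(C,f)$. The dual problem has the solution set
$$Sol^d(C,f)=\{z\in C:\langle f(x),x-z\rangle\ge0,\ \forall x\in C\}.$$

Tseng's method [14] solves (1) for monotone Lipschitz $f$, and Boţ, Csetnek and Vuong [3] studied a relaxed form for pseudomonotone $f$. Liu and Yang [6] treated quasimonotone $f$ having only finitely many zeros in $C\setminus Sol^d(C,f)$. Wang, Liu and Yang [15] later replaced finiteness by a separation condition. Yin, Wu and Wen [16] coupled the quasimonotone problem with the fixed point problem of a pseudocontraction. Shen, Chen and Yao [11] passed to asymptotically pseudocontractive operators, alternating a modified Ishikawa step [5, 10] with a self-adaptive Tseng step.

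This paper gives a simpler proof of their convergence theorem [11, Theorem 3.1], with three main changes.

* **One estimate covers both steps.** Solodov and Svaiter [12] showed that Tseng's step fits their relative-error extragradient framework; see also [13]. We put the Ishikawa step in the same form. Two applications of Lemma 2.1 then replace the computations [11, (12)–(31)].
* **Quasimonotonicity is applied on a fixed ball.** Each weak cluster point is a dual solution or a zero of $f$. This alternative comes from [6, Lemma 3.3] and has its roots in [4]; a related neighbourhood argument occurs in [1]. We obtain it from one inequality, without the auxiliary null sequence and normalized perturbations of [11, (40)–(45)].
* **Uniqueness is decided on the real line.** The arguments in [11, (48)–(56)] and [15, Lemmas 4.4 and 4.5] trap the iterates in disjoint weakly open sets and then exclude jumps between them. We observe instead that two weak cluster points force uncountably many. This is the elementary one-dimensional case of Ostrowski's connectedness theorem [9]; see also [2].

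The demiclosedness principle of Zhou [17] is quoted without proof in [11]. Here the required case is proved in a few lines, using a test point of the kind used by Minty [7] and Zhou. We also use, and prove, Opial's observation [8] on sequences whose distances to given points converge. Thus only basic Hilbert space facts are taken for granted.

The hypotheses of [11] imply ours. The conclusion is the one announced and argued there: weak convergence to a fixed point that solves (1). Read literally, the statement in [11] also places the limit in $Sol^d(C,f)$. This is false in general, and Remark 3.2 says exactly when it holds.

## 2. Preliminaries

An operator $f:H\to H$ is *quasimonotone* if, for all $x,y\in H$,
$$\langle f(y),x-y\rangle>0\ \Longrightarrow\ \langle f(x),x-y\rangle\ge0 .$$
For continuous $f$ one has $Sol^d(C,f)\subset Sol(C,f)$. Indeed, if $z\in Sol^d(C,f)$ and $x\in C$, then $\langle f(z+t(x-z)),x-z\rangle\ge0$ for $0<t\le1$, and we may let $t\to0$.

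An operator $T:H\to H$, with fixed point set $Fix(T)$, is called

(i) *uniformly $\kappa$-Lipschitz* if every power $T^n$, $n\ge1$, is $\kappa$-Lipschitz;

(ii) *$\tau_n$-asymptotically pseudocontractive* if $1\le\tau_n\to1$ and $\langle T^nx-T^ny,x-y\rangle\le\tau_n\|x-y\|^2$ for all $x,y\in H$ and $n\ge1$.

With $A_n=I-T^n$ and $\varepsilon_n=\tau_n-1$, the inequality in (ii) reads
$$\langle A_nx-A_ny,x-y\rangle\ge-\varepsilon_n\|x-y\|^2. \tag{2}$$

The metric projection $P_C$ satisfies
$$\langle u-P_Cu,\;P_Cu-x\rangle\ge0,\quad \forall u\in H,\ x\in C. \tag{3}$$
We write $\rightharpoonup$ for weak convergence and $\omega_w(u_n)$ for the set of weak limits of subsequences of $\{u_n\}$.

The following is a relaxed form of the basic estimate of [12].

**Lemma 2.1.** *Let $x,y,d,p\in H$ and $s,\theta\in[0,1]$, and suppose that $\|x-y-d\|\le\theta\|x-y\|$. Then $\|d\|\le2\|x-y\|$ and*
$$\|x-sd-p\|^2\le\|x-p\|^2-2s\langle d,y-p\rangle-s\big[1-\theta^2+(1-s)(1-\theta)^2\big]\|x-y\|^2 .$$

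*Proof.* The triangle inequality gives $(1-\theta)\|x-y\|\le\|d\|\le2\|x-y\|$. Insert the lower bound and the hypothesis into the identity
$$\|x-sd-p\|^2=\|x-p\|^2-2s\langle d,y-p\rangle-s\big[\|x-y\|^2-\|x-y-d\|^2+(1-s)\|d\|^2\big].\qquad\square$$

## 3. Main results

In this section $f:H\to H$ is quasimonotone and $\kappa_1$-Lipschitz, and $T:H\to H$ is uniformly $\kappa_2$-Lipschitz and $\tau_n$-asymptotically pseudocontractive. Put
$$\Gamma=Fix(T)\cap Sol^d(C,f),\qquad Z=\{x\in C\cap Fix(T):f(x)=0\}\setminus Sol^d(C,f).$$
Let $\varrho^*=1/\big(1+\sqrt{1+\kappa_2^2}\big)$ be the positive root of $1-2t-\kappa_2^2t^2$. Note that $\varrho^*<1$ and $\kappa_2\varrho^*<1$. The conditions on the operators and on the parameter sequences $\{\sigma_n\}$, $\{\varrho_n\}$, $\{\varsigma_n\}$ are as follows.

* **(C1)** $\Gamma\neq\emptyset$, and $Z$ is at most countable.
* **(C2)** If $x_n\rightharpoonup x$ and $\|f(x_n)\|\to0$, then $f(x)=0$.
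* **(C3)** $0<\underline\sigma\le\sigma_n\le\overline\sigma<\varrho^*$ and $\sigma_n\le\varrho_n\le\varrho^*$ for all $n$, where $\underline\sigma,\overline\sigma$ are constants.
* **(C4)** $\varsigma_n\in(0,1]$ and $\liminf_n\varsigma_n>0$.
* **(C5)** $\sum_n(\tau_n-1)<\infty$.

**Algorithm 3.1** ([11]). Fix $u_0\in H$, $\alpha_0>0$ and $\zeta\in(0,1)$. For $n=0,1,\dots$, perform the following steps.

*Step 1 (Ishikawa step).*
$$\hat v_n=(1-\varrho_n)u_n+\varrho_nT^nu_n,\qquad v_n=(1-\sigma_n)u_n+\sigma_nT^n\hat v_n .$$

*Step 2 (Tseng step).*
$$w_n=P_C[v_n-\alpha_nf(v_n)],\qquad u_{n+1}=(1-\varsigma_n)v_n+\varsigma_nw_n+\varsigma_n\alpha_n[f(v_n)-f(w_n)] .$$

*Step 3 (step size).* If $f(v_n)=f(w_n)$, keep $\alpha_{n+1}=\alpha_n$. Otherwise set
$$\alpha_{n+1}=\min\Big\{\alpha_n,\ \frac{\zeta\|v_n-w_n\|}{\|f(v_n)-f(w_n)\|}\Big\}.$$

**Remark 3.1.** (i) Conditions (C2) and (C5) are those of [11], and the other three are weaker than their counterparts. In [11], the set $\{x\in C:f(x)=0\}\setminus Sol^d(C,f)$ is finite and $\limsup_n\varsigma_n<1$. Moreover, the parameters there satisfy $0<\underline\sigma<\sigma_n<\overline\sigma<\varrho_n$ and $1-2\tau_n\varrho_n-\kappa_2^2\varrho_n^2>0$. Since $\tau_n\ge1$, this gives $\varrho_n<\varrho^*$, and (C3) follows.

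(ii) The step sizes are nonincreasing and at least $\min\{\alpha_0,\zeta/\kappa_1\}$, so $\alpha_n/\alpha_{n+1}\to1$. Also $\alpha_{n+1}\|f(v_n)-f(w_n)\|\le\zeta\|v_n-w_n\|$. Fixing $\theta_0\in(\zeta,1)$, we therefore have
$$\alpha_n\|f(v_n)-f(w_n)\|\le\theta_0\|v_n-w_n\|\quad\text{for all large }n. \tag{4}$$

**Theorem 3.1.** *Let $f$ and $T$ be as above, and assume (C1)–(C5). Then the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma\cup Z$. In particular, its limit belongs to $Fix(T)\cap Sol(C,f)$.*

*Proof.* **(a) Descent.** Let $p\in\Gamma$ and let $n$ be large.

The Ishikawa step is $v_n=u_n-s_ne_n$, where $s_n=\sigma_n/\varrho_n\le1$ and $e_n=\varrho_n(u_n-T^n\hat v_n)$. Since $u_n-\hat v_n=\varrho_nA_nu_n$,
$$\|u_n-\hat v_n-e_n\|=\varrho_n\|T^n\hat v_n-T^nu_n\|\le\kappa_2\varrho_n\|u_n-\hat v_n\| .$$
Moreover, $e_n=\varrho_n(u_n-\hat v_n+A_n\hat v_n)$ and $\|\hat v_n-p\|\le(1+\kappa_2\varrho_n)\|u_n-p\|\le2\|u_n-p\|$. As $A_np=0$, (2) gives
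$$\begin{aligned}\langle e_n,\hat v_n-p\rangle&=\varrho_n^2\langle A_nu_n,u_n-p\rangle+\varrho_n\langle A_n\hat v_n,\hat v_n-p\rangle-\varrho_n\|u_n-\hat v_n\|^2\\&\ge-5\varepsilon_n\|u_n-p\|^2-\varrho_n\|u_n-\hat v_n\|^2 .\end{aligned}$$
Lemma 2.1 with $(x,y,d,s,\theta)=(u_n,\hat v_n,e_n,s_n,\kappa_2\varrho_n)$ yields
$$\|v_n-p\|^2\le(1+10\varepsilon_n)\|u_n-p\|^2-c_n\|u_n-\hat v_n\|^2, \tag{5}$$
where
$$c_n=s_n\big[(1-2\varrho_n-\kappa_2^2\varrho_n^2)+(1-s_n)(1-\kappa_2\varrho_n)^2\big].$$
On the compact set of pairs $(\sigma,\varrho)$ allowed by (C3), both terms in the bracket are nonnegative. The first vanishes only if $\varrho=\varrho^*$ and the second only if $\varrho=\sigma$, so they never vanish together. Hence $\inf_nc_n>0$.

The Tseng step is $u_{n+1}=v_n-\varsigma_nd_n$, where $d_n=v_n-w_n-\alpha_n[f(v_n)-f(w_n)]$. Inequality (3) with $u=v_n-\alpha_nf(v_n)$ says that
$$\alpha_n\langle f(w_n),w_n-x\rangle\le\langle d_n,w_n-x\rangle,\quad\forall x\in C. \tag{6}$$
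In particular $\langle d_n,w_n-p\rangle\ge0$, because $p\in Sol^d(C,f)$. By (4), Lemma 2.1 applies to $(v_n,w_n,d_n,\varsigma_n,\theta_0)$ and yields
$$\|u_{n+1}-p\|^2\le\|v_n-p\|^2-\varsigma_n(1-\theta_0^2)\|v_n-w_n\|^2. \tag{7}$$

Since $\prod_n(1+10\varepsilon_n)<\infty$, (5) and (7) show that $M=\sup_n\|u_n-p\|^2$ is finite. They then show that the nonnegative quantity $\|u_n-p\|^2+10M\sum_{k\ge n}\varepsilon_k$ decreases at step $n$ by at least a fixed positive multiple of $\|u_n-\hat v_n\|^2+\|v_n-w_n\|^2$. Thus $\lim_n\|u_n-p\|$ exists for every $p\in\Gamma$, and both $u_n-\hat v_n$ and $v_n-w_n$ tend to $0$. By Lemma 2.1, so do $e_n$ and $d_n$. Since $\varrho_n\ge\underline\sigma$, we obtain
$$A_nu_n\to0,\qquad w_n-u_n\to0,\qquad u_{n+1}-u_n\to0. \tag{8}$$

In (b) and (c), let $z\in\omega_w(u_n)$, say $u_{n_i}\rightharpoonup z$.

**(b) The point $z$ is fixed by $T$.** Fix $m\ge1$. Pass from $u_n$ to $T^mu_n$ through $u_{n+m}$, $T^{n+m}u_{n+m}$ and $T^{n+m}u_n$. By (8), as $n\to\infty$,
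$$\|A_mu_n\|\le(1+\kappa_2)\|u_{n+m}-u_n\|+\|A_{n+m}u_{n+m}\|+\kappa_2\|A_nu_n\|\to0 .$$
Put $h_m=A_mz/(2+\kappa_2)$ and $R=\sup_n\|u_n-z\|$. Then
$$\|h_m\|^2\le\langle A_m(z-h_m),h_m\rangle\le\varepsilon_m(R+\|h_m\|)^2 .$$
The first inequality holds because $A_m$ is $(1+\kappa_2)$-Lipschitz. The second is (2) for $A_m$ at the points $z-h_m$ and $u_{n_i}$, in the limit $i\to\infty$. Hence $(1-\sqrt{\varepsilon_m})\|h_m\|\le R\sqrt{\varepsilon_m}$, so $h_m\to0$. This means that $T^mz\to z$, and so $Tz=\lim_mT^{m+1}z=z$.

**(c) The point $z$ lies in $\Gamma\cup Z$.** By (8), $w_{n_i}\rightharpoonup z$, so $z\in C$. Suppose that $z\notin Sol^d(C,f)$. Then for some $x\in C$,
$$\lim_i\langle f(x),w_{n_i}-x\rangle=\langle f(x),z-x\rangle>0 .$$
As $f$ is continuous and $\{w_n\}$ is bounded, there are $\delta>0$ and $i_0$ such that $\langle f(y),w_{n_i}-y\rangle>0$ whenever $\|y-x\|\le\delta$ and $i\ge i_0$. Quasimonotonicity gives $\langle f(w_{n_i}),w_{n_i}-y\rangle\ge0$ for these $y$ and $i$. Minimizing over $y$ in the ball and using (6), we get
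$$\delta\|f(w_{n_i})\|\le\langle f(w_{n_i}),w_{n_i}-x\rangle\le\alpha_{n_i}^{-1}\langle d_{n_i},w_{n_i}-x\rangle\to0 .$$
By (C2), $f(z)=0$. Together with (b), this proves $\omega_w(u_n)\subset\Gamma\cup Z$.

**(d) There is only one weak cluster point.** If $p,q\in\omega_w(u_n)\cap\Gamma$, then $\|u_n-p\|^2-\|u_n-q\|^2$ converges by (a), and hence so does $\langle u_n,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. By (c) and (C1), $\omega_w(u_n)$ is therefore at most countable.

Suppose that it contains two points $a\ne b$. Let $t$ be any number with $\langle a,b-a\rangle<t<\langle b,b-a\rangle$. The real sequence $\langle u_n,b-a\rangle$ crosses the level $t$ infinitely often, and its increments tend to $0$ by (8). So it tends to $t$ along a subsequence. A further, weakly convergent, subsequence of $\{u_n\}$ gives $z_t\in\omega_w(u_n)$ with $\langle z_t,b-a\rangle=t$. These are uncountably many distinct points, a contradiction.

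The bounded sequence $\{u_n\}$ thus has exactly one weak cluster point, and converges weakly to it. $\square$

**Remark 3.2.** The wording of [11, Theorem 3.1] puts the limit in $\Gamma$, whereas the argument given there puts it in $Fix(T)\cap Sol(C,f)$. If $u_0\in Z$, then $u_n=u_0\notin\Gamma$ for all $n$. So, under (C1)–(C5), *the limit lies in $\Gamma$ for every starting point if and only if $Z=\emptyset$.*

The hypotheses of [11] allow $Z\neq\emptyset$, as a variant of an example in [6] shows. Take $H=\mathbb R$, $C=[-1,1]$, $T=I$ and $f(x)=|x|$. This $f$ is Lipschitz, satisfies (C2), and is quasimonotone because it is nonnegative. Here $\Gamma=\{-1\}$ and $Z=\{0\}$.

Nor can one replace $Sol^d$ by $Sol$ in the hypothesis $\Gamma\ne\emptyset$. For the same $f$ and $T$ with $C=\mathbb R$, we have $Sol(C,f)=\{0\}$. Yet every $u_0<0$ gives $u_{n+1}=[1+\varsigma_n\alpha_n(1+\alpha_n)]u_n\to-\infty$.

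The two corollaries of [11] follow by specialization.

**Corollary 3.1.** *Let $f:H\to H$ be quasimonotone and Lipschitz. Assume (C2) and (C4), that $Sol^d(C,f)\ne\emptyset$, and that $f$ has at most countably many zeros in $C\setminus Sol^d(C,f)$. Then Steps 2 and 3 of Algorithm 3.1, run with $v_n=u_n$, produce a sequence converging weakly to a point of $Sol(C,f)$.*

*Proof.* Apply Theorem 3.1 with $T=I$, $\kappa_2=\tau_n=1$ and $\sigma_n=\varrho_n=1/4$. $\square$

**Corollary 3.2.** *Let $T:H\to H$ be uniformly $\kappa_2$-Lipschitz and $\tau_n$-asymptotically pseudocontractive, with $Fix(T)\ne\emptyset$. Assume (C3) and (C5). Then Step 1 of Algorithm 3.1, run with $u_{n+1}=v_n$, produces a sequence converging weakly to a point of $Fix(T)$.*

*Proof.* Apply Theorem 3.1 with $C=H$, $f=0$ and $\varsigma_n=1$. $\square$

## 4. Conclusions

Under (C1)–(C5), weak convergence of the scheme of Shen, Chen and Yao follows from one Hilbert space identity used twice, two short tests at a weak cluster point, and an intermediate value argument. No convergence lemma or demiclosedness principle has to be quoted. The same proof allows countably many exceptional zeros and the unrelaxed choice $\varsigma_n=1$. It locates the limit in $\Gamma\cup Z$, so the limit is a fixed point of $T$ that solves (1).
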